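# Linear-Time Model Checking Pushdown Branching Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pushdown branching process generates a random tree in which every node has a stack that is inherited by its children. These processes model probabilistic recursive programs that can fork. They generalize pushdown systems, probabilistic pushdown automata and multi-type branching processes. We show that one can decide whether almost surely all branches of the tree satisfy an LTL formula, in space polynomial in the process and exponential in the formula. In contrast, the corresponding problem for pushdown Markov decision processes is undecidable. For ω-regular co-safety properties, including termination, we also show that the satisfaction probability can be approximated to any precision. This holds although the probability may be transcendental and almost surely finite trees may have Ackermannian height. For branching time, the almost-sure problem is undecidable already for a fixed CTL formula.

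## 1 Introduction

Recursive programs with finite data are modelled by pushdown systems. Their model-checking problem for linear temporal logic (LTL) is decidable if the program is nondeterministic [5], and also if it is probabilistic [11, 13]. The usual way of combining the two kinds of choice is a Markov decision process (MDP). With recursion, this combination makes even qualitative model checking undecidable [14].

For finite-state systems, Kiefer, Semukhin and Widdershoven [16] studied another combination. A *branching process (BP)* resolves probabilistic choices by drawing a rule, and it follows all nondeterministic choices at once, as the children of a node in a random tree. They proved that one can decide in PSPACE whether almost surely all branches of this tree satisfy an LTL formula. For finite MDPs the analogous problem is 2EXPTIME-complete.

In this paper we show that, in the presence of recursion, the difference between the two semantics is one between decidability and undecidability. In a *pushdown branching process (PBP)* each node has a control state and a stack. The node draws a rule according to its state and top symbol, and each of its children receives a copy of the rest of the stack. Consider the following PBP, whose only control state is omitted:

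$$X \overset{p}{\hookrightarrow} [XX], \qquad X \overset{1-p}{\hookrightarrow} [\varepsilon,\varepsilon] \qquad (0<p<1). \tag{1}$$

With probability $p$, the procedure $X$ calls itself twice in sequence. Otherwise the process forks, and both copies return to the pending calls. We will see that the tree is almost surely finite if and only if $p \le (2-\sqrt2)/4$.

A PBP with one rule for each state and top symbol is a pushdown system, and its tree contains all executions. A PBP with one child in each rule is a probabilistic pushdown automaton. A PBP that never changes the stack height is a BP.

Our main result (Theorem 12) is that, given a PBP $\mathcal B$ and an LTL formula $\varphi$, one can decide in space $|\mathcal B|^{O(1)}\,2^{O(|\varphi|)}$ whether almost surely all branches satisfy $\varphi$. The problem is EXPTIME-hard, and we do not close this gap. Our second result (Theorem 14) is quantitative. For ω-regular co-safety properties, such as finiteness of the tree, the satisfaction probability can be approximated to any precision. For this algorithm we prove termination but no complexity bound.

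Algorithms for probabilistic pushdown automata start from a finite polynomial system for the termination probabilities. For PBPs these probabilities can be transcendental, and the generated trees can be enormous (Section 3). We work instead with *expected numbers of paths*, which still satisfy polynomial equations. We show that two such expectations, together with a reachability condition, determine whether a given kind of violating branch exists with positive probability. The delicate case is the critical one. There we prove an exact formula for this probability, which is valid even if the violating branches are specified by an unambiguous, rather than deterministic, Büchi automaton. This saves an exponential for LTL.

**Remark 1.** Read the nondeterministic choices of a pushdown MDP as tree branching. The run under any scheduler can then be realized as a path in the random tree. So our algorithm is a sound test for "$\varphi$ holds almost surely under all schedulers".

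No complete test exists, by the following argument in the style of [14]. A procedure lets the scheduler push a word, and then pops the word while simulating a probabilistic finite automaton. It calls itself twice if the automaton accepts, and returns otherwise. There are almost surely finitely many calls under all schedulers if and only if no word is accepted with probability greater than $1/2$. The latter is undecidable [21].

**Related work.** Model checking of BPs was initiated in [7]. The closest work is [16]. From it we take the problems, the use of unambiguous automata, and the idea that a critical process dies out if it branches properly. With a stack, its criterion needs a further condition, and our proof is different.

Decomposing a pushdown run at the positions below which the stack never drops is standard [11, 13]. So are embedded Galton–Watson processes [15] and size-biased paths [19]. For general BPs with countably many types, survival is not determined by first moments [4].

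Finite Markov chains are checked against unambiguous automata in [2]. A PSPACE bound for recursive Markov chains against such automata is stated in [3, Proposition 7.2]; see [2] for a correction to that line of work. We use neither result.

Up to notation, PBPs are probabilistic indexed grammars [1] without terminals. They are therefore related to probabilistic higher-order recursion schemes. At order 2, almost-sure termination of such schemes is undecidable, as shown in [17], which also raises the question of approximating termination probabilities. The decidable fragments in [9, 18] have algebraic termination probabilities, unlike PBPs.

## 2 Preliminaries

**Pushdown branching processes.** A *PBP* is a tuple $\mathcal B=(S,\Gamma,\hookrightarrow,\mathit{Prob},h_0)$. Here $S$ and $\Gamma$ are finite sets of control states and stack symbols. The elements $sX$ of $H=S\times\Gamma$ are called *heads*, and $h_0\in H$ is the start head. There are finitely many *rules*

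$$sX \overset{p}{\hookrightarrow} [s_1\alpha_1,\dots,s_k\alpha_k], \qquad k\ge0,\quad s_i\in S,\quad \alpha_i\in\Gamma^*,\quad |\alpha_i|\le2 .$$

The probabilities $p$ are positive rationals and sum to $1$ for each head. In examples, a head without a listed rule has the childless rule with probability $1$. We write $\mathcal B[h]$ for $\mathcal B$ with start head $h$.

**Paths.** A *configuration* is a word $s\beta\in S\Gamma^*$, with the top of the stack on the left. Its *height* is $|\beta|$. A head is also a configuration of height $1$.

An *edge* is a pair $(r,i)$, where $r$ is a rule as above and $1\le i\le k$. It leads from $sX\beta$ to $s_i\alpha_i\beta$. A *path from* a configuration is a finite or infinite sequence of edges that can be applied in turn. Its *position* $i$ is the configuration after $i$ edges. A path from $h$ is also a path from every configuration with head $h$.

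The *trace* of a path is the sequence of left-hand sides of its rules. The *weight* $\mathrm{wt}(u)$ of a finite path $u$ is the product of the probabilities of its rules. The weight of a set of paths is the sum of their weights. We write $\preceq$ for the prefix order. Two paths *fork* if they have the forms $u(r,i)v$ and $u(r,j)v'$ with $i\ne j$.

**Trees and probability space.** For each finite path $u$ from $h_0$ that ends with a nonempty stack, draw independently a rule $\mathit{rule}(u)$ for its last head. A path is *present* if $\mathit{rule}(u)=r$ holds for each of its prefixes $u(r,i)$. The present finite paths are the nodes of the *$\mathcal B$-tree*, and the present infinite paths are its *branches*.

A finite path $u$ is present with probability $\mathrm{wt}(u)$. Two present paths are $\preceq$-comparable or fork. Two finite paths that fork are both present with positive probability.

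Let $u$ end in head $h$, and let $G$ be an event for $\mathcal B[h]$-trees. Write $u\cdot G$ for the event that $u$ is present and the paths $v$ from $h$ for which $uv$ is present form a tree in $G$. Then $\mathbb P(u\cdot G)=\mathrm{wt}(u)\,\mathbb P(G)$. The rules drawn below incomparable paths are independent. We use the completed measure, so that analytic events such as "some branch is accepted" are measurable.

**Linear-time properties.** For an ω-regular $L\subseteq H^\omega$, let $\mathbb P_{\mathcal B}(L)$ be the probability that the traces of all branches are in $L$. By König's lemma, $\mathbb P_{\mathcal B}(\emptyset)$ is the probability that the tree is finite. To constrain finite executions as well, one can prolong them by self-loops.

We call $L$ *co-safety* if it is open, i.e., of the form $WH^\omega$ with $W\subseteq H^*$. The atomic propositions of LTL formulas are sets of heads.

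**Automata.** We use deterministic parity automata (DPAs) and Büchi automata $\mathcal A=(Q,H,\delta,Q_0,F)$. A Büchi automaton is *unambiguous* (a *UBA*) if no word has two accepting runs. For a finite path $u$ we write $q\xrightarrow{u}q'$ if $\mathcal A$ has a run from $q$ to $q'$ on the trace of $u$.

**Problems.** We name the problems as in [16]. The problems $\mathbb P(\mathrm{LTL})=1$ and $\mathbb P(\mathrm{DPA})=1$ ask whether $\mathbb P_{\mathcal B}(L)=1$, given a PBP $\mathcal B$ and a formula or a DPA for $L$. In $\mathbb P(\mathrm{coUBA})=1$ the input is a PBP and a UBA for the complement of $L$. Table 1 lists our results.

| Problem for PBPs | Result | Reference |
|---|---|---|
| $\mathbb P(\mathrm{coUBA})=1$ | in PSPACE, PosSLP-hard | Theorem 9, Proposition 5 |
| $\mathbb P(\mathrm{DPA})=1$ | in PSPACE, PosSLP-hard | Corollary 13, Proposition 5 |
| $\mathbb P(\mathrm{LTL})=1$ | in EXPSPACE, EXPTIME-hard | Theorem 12 |
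| approximating $\mathbb P_{\mathcal B}(L)$, for ω-regular co-safety $L$ | computable | Theorem 14 |
| almost-sure CTL | undecidable | Proposition 6 |

*Table 1: Overview of the results.*

**Weighted pushdown systems.** A *weighted pushdown system (WPS)* has a start head, a set of final heads, and a finite list of transitions $sX\xrightarrow{w}t\alpha$, with $|\alpha|\le2$ and positive rational weights $w$. The weight of a computation is the product of the weights of its transitions. The *value* of the WPS, in $[0,\infty]$, is the total weight of the finite computations from the start head that end in a final head. The next lemma follows the method of [11, 12].

**Lemma 2.** *Given a WPS, one can decide in PSPACE whether its value is finite, and compare the value with a given rational. In particular, a finite value can be approximated to any precision.*

*Proof.* Add a state $f$, transitions $sX\xrightarrow{1}f\varepsilon$ for all final heads $sX$, and transitions $fX\xrightarrow{1}f\varepsilon$ for all $X$. Let $x_{sXt}$ be the total weight of the computations from $sX$ to $t\varepsilon$. The value is $x_{s_0X_0f}$, where $s_0X_0$ is the start head. These weights form the least solution in $[0,\infty]$ of

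$$x_{sXt}=\sum_{sX\xrightarrow{w}t\varepsilon}w+\sum_{sX\xrightarrow{w}s'Y}w\,x_{s'Yt}+\sum_{sX\xrightarrow{w}s'YZ}w\sum_{t'}x_{s'Yt'}\,x_{t'Zt}.$$

In polynomial time, remove the variables that are $0$ in this solution. If the value is not $0$, also remove the variables on which it does not depend, directly or indirectly. Call the resulting system $x=g(x)$. Now the value is finite only if all remaining variables are finite.

Hence the value is finite if and only if some real vector $x\ge0$ satisfies $g(x)\le x$. It is at most (less than) $\theta$ if and only if some such vector also has $x_{s_0X_0f}$ at most (less than) $\theta$. The existential theory of the reals is in PSPACE [6]. ∎

We also use the following fact [5, 10]. Given a pushdown system and a finite automaton for a set of configurations, one can compute in polynomial time finite automata for the configurations reachable from the set and for those that can reach it.

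## 3 Basic Results

This section collects four obstacles to analyzing PBPs. The proofs are in Appendix A. The first two results show that the probabilities are not algebraic in general, and that unfolding the tree can be extremely slow.

**Proposition 3.** *There is a PBP whose tree is finite with a transcendental probability.*

Define the Ackermann functions $A_0(x)=x+1$ and $A_{k+1}(x)=A_k^{(x)}(x)$, where the superscript denotes iteration.

**Proposition 4.** *For each $k\ge1$ there is a PBP with $O(k)$ rules, each with probability $1$ or $1/2$ and at most two children, whose tree is almost surely finite but has height at least $A_k(7)$ with probability greater than $0.99$.*

Next, qualitative questions about PBPs contain exact quantitative questions about probabilistic pushdown automata.

**Proposition 5.** *The problem whether a probabilistic pushdown automaton empties its stack with probability at most a given rational $\theta\in(0,1]$ reduces in polynomial time to $\mathbb P(\mathrm{LTL})=1$ with the fixed formula $\mathsf{FG}\neg z$.*

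The former problem is hard for PosSLP, the problem whether an arithmetic circuit evaluates to a positive integer [12].

Finally, the restriction to linear time matters. For BPs without a stack, the probabilities of CTL properties can be computed [20].

**Proposition 6.** *There is a fixed formula in the universal fragment of CTL for which it is undecidable whether the tree of a given PBP satisfies it almost surely.*

## 4 Loops

In this section and the next, fix a PBP $\mathcal B$ and a UBA $\mathcal A=(Q,H,\delta,Q_0,F)$. Let $\mathit{Acc}$ be the event that $\mathcal A$ accepts the trace of some branch. We first reduce $\mathit{Acc}$ to finitely many events that do not depend on the contents of the stack.

An *anchor* is a pair $\tau=(h,q)\in H\times Q$. For a given anchor we use the following terms.

- A finite path $u$ from $h_0$ *leads to* $\tau$ if it ends in head $h$ and $q_0\xrightarrow{u}q$ for some $q_0\in Q_0$.
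- A *loop* is a finite path $u$ from $h$ that ends in head $h$, at any height, and satisfies $q\xrightarrow{u}q$. The empty path is a loop, and loops are closed under concatenation.
- A loop is *accepting* if it is nonempty and a run from $q$ to $q$ on its trace visits $F$.
- The anchor is *relevant* if some path leads to it and it has an accepting loop.
- An infinite concatenation of accepting loops is *good*.

Let $E_\tau$ be the event that a $\mathcal B[h]$-tree has a good branch, and let $\sigma_\tau=\mathbb P(E_\tau)$. A position of a path is a *stair* if no later position has smaller height.

**Lemma 7.** *The event $\mathit{Acc}$ is the union of the events $u\cdot E_\tau$, where $\tau$ is relevant and $u$ leads to $\tau$. Hence $\mathbb P(\mathit{Acc})>0$ if and only if $\sigma_\tau>0$ for some relevant $\tau$.*

*Proof.* Each of these events implies $\mathit{Acc}$. Conversely, take a branch with an accepting run. It has infinitely many stairs, because every suffix attains its minimal height. Infinitely many stairs have the same head $h$ and the same automaton state $q$. Choose infinitely many of them so that the run visits $F$ between any two. After a stair, the stack below its top symbol is never read. So the segments between the chosen stairs are accepting loops of $(h,q)$. The second claim follows since the union is countable. ∎

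From now on let $\tau=(h,q)$ be relevant. Then *every finite word has at most one run from $q$ to $q$*. Otherwise, prepend the trace of a path leading to $\tau$ and append infinitely many copies of the trace of an accepting loop. The resulting word would have two accepting runs.

So we may speak of *the* run of a loop. A *cut* of a loop is a stair with head $h$ at which the run is in state $q$. The first and last positions are cuts. A nonempty loop without other cuts is *prime*.

**Lemma 8.** *Every loop is a concatenation of primes in exactly one way.*

*Proof.* Splitting a loop at a cut gives two loops. Conversely, let $u$ and $v$ be loops. The run of $uv$ is the concatenation of their runs, and the height during $v$ is at least the height at the end of $u$. Thus the cuts of $uv$ are the cuts of $u$ together with the shifted cuts of $v$. It follows that the only factorization into primes is the one obtained by splitting at all cuts. ∎

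Write $\|u\|$ for the number of prime factors of a loop $u$.

## 5 Co-Unambiguous Büchi Automata

In this section we prove our main technical result.

**Theorem 9.** *For PBPs, the problem $\mathbb P(\mathrm{coUBA})=1$ is in PSPACE.*

For a loop $u$, let $c(u)$ be the number of nonempty prefixes of $u$ that are loops. We have $c(u)\ge\|u\|$. The inequality can be strict for two reasons: a prefix may end in a call that later returns, or the run of the prefix may disagree with the run of $u$. With $u$ ranging over loops, define

$$R=\sum_{\|u\|=1}\mathrm{wt}(u),\qquad \kappa=\sup_{k\ge1}\frac1k\sum_{\|u\|=k}c(u)\,\mathrm{wt}(u),\qquad D=\sum_u 2^{-\|u\|}\,(c(u)+1)\,\mathrm{wt}(u).$$

All three may be infinite. The number $R$ is the expected number of primes present in a $\mathcal B[h]$-tree. It takes the role that the spectral radius has in [16].

**Lemma 10.** *Let $\tau=(h,q)$ be relevant.*

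- *(a) If $R>1$, there is a finite set $V$ of accepting loops of equal length with $\mathrm{wt}(V)>1$, and $\sigma_\tau>0$.*
- *(b) If $R<1$, or if $R=1$ and two loops fork, then $\sigma_\tau=0$.*
- *(c) If $R=1$ and no two loops fork, then $\sigma_\tau=1/\kappa$, where $1/\infty=0$. This is also the probability that infinitely many loops are present in a $\mathcal B[h]$-tree. Moreover, $\kappa<\infty$ if and only if $D<\infty$.*

The proof is in Appendix B. We illustrate the lemma with the one-state automaton that accepts all words, so that $\sigma_\tau$ is the probability of an infinite tree in the two examples below.

In (1), let $t$ be the expected number of nodes with empty stack. It is the least solution of $t=pt^2+2(1-p)$ in $[0,\infty]$. A prime is a push, possibly followed by a path that removes the upper $X$. So $R=p+pt$. Solving for $t$ gives $R<1$ if $p\le(2-\sqrt2)/4$, and $R>1$ otherwise.

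Now consider the random walk $X\overset{p}{\hookrightarrow}[XX]$, $X\overset{1-p}{\hookrightarrow}[\varepsilon]$. For all $p\ge1/2$ we have $R=1$, and nothing forks. Without a stack these two conditions would imply survival with positive probability. Here $\kappa=p/(2p-1)$, which is infinite for $p=1/2$, and then the tree is almost surely finite. In this example $\kappa$ is the mean length of a prime. Part (c) is thus a relative of Kac's formula for mean return times.

The conditions of Lemma 10 can be checked without determinizing $\mathcal A$:

**Lemma 11.** *In polynomial time one can decide whether an anchor is relevant and, if it is, decide whether two of its loops fork and construct WPSs with values $R$ and $D$.*

The proof is in Appendix C.

*Proof of Theorem 9.* By Lemmas 7 and 10, $\mathbb P(\mathit{Acc})>0$ if and only if some relevant anchor satisfies one of the following:

- $R>1$;
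- $R=1$, no two loops fork, and $D<\infty$.

There are $|H||Q|$ anchors. By Lemmas 2 and 11, each can be checked in PSPACE. ∎

## 6 LTL

We can now prove the main result.

**Theorem 12.** *Given a PBP $\mathcal B$ and an LTL formula $\varphi$, one can decide whether $\mathbb P_{\mathcal B}(\varphi)=1$ in space $|\mathcal B|^{O(1)}\,2^{O(|\varphi|)}$. The problem is EXPTIME-hard.*

*Proof.* The tableau construction of [24] translates $\neg\varphi$, in exponential time, into a Büchi automaton with $2^{O(|\varphi|)}$ states. This automaton can be chosen unambiguous; see [8] and [16, Section 6]. Apply Theorem 9. Hardness holds already for pushdown systems [5]. ∎

**Corollary 13.** *For PBPs, the problem $\mathbb P(\mathrm{DPA})=1$ is in PSPACE.*

*Proof.* Suppose that the DPA rejects a word when the largest priority of a state visited infinitely often is odd. We construct a UBA for the rejected words.

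Take one copy of the DPA, without accepting states. For each odd priority $d$, add a *$d$-copy*, restricted to the states of priority at most $d$, in which the states of priority $d$ are accepting. All copies of the initial state are initial. A transition of the first copy from a priority above $d$ to a priority at most $d$ may also lead into the $d$-copy.

On a rejected word, both $d$ and the moment of entering the $d$-copy are uniquely determined in an accepting run. Other words have no accepting run. So this is a UBA of polynomial size for the complement, and Theorem 9 applies. ∎

## 7 Approximating Probabilities

Unfolding the tree gives lower bounds that converge to the probability of a co-safety property. The difficulty is to know when to stop; cf. Proposition 4. We use Lemma 10 to compute matching upper bounds.

**Theorem 14.** *Let a PBP $\mathcal B$ and a property $L$ be given, the latter by a DPA or an LTL formula.*

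- *(a) One can compute a sequence of rationals that converges to $\mathbb P_{\mathcal B}(L)$ from above.*
- *(b) If $L$ is co-safety, then for any given rational $\eta>0$ one can compute $\mathbb P_{\mathcal B}(L)$ within additive error $\eta$. In particular, this holds for the probability that the tree is finite.*

*Proof.* We may assume that $L$ is given by a DPA [22, 24]. Let $\mathcal A$ be the UBA from the proof of Corollary 13, so that $\mathbb P_{\mathcal B}(L)=1-\mathbb P(\mathit{Acc})$.

Call an event *finitary* if it is a finite Boolean combination of events "$u$ is present", for finite paths $u$. Its probability is a computable rational. Call an event $G$ *effective* if we have an algorithm that, given $\eta>0$, returns a finitary event $G'$ with $\mathbb P(G\triangle G')\le\eta$.

The probability of an effective event can be approximated to any precision. Effective events are closed under finite unions and under $G\mapsto u\cdot G$. We also have:

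($*$) If $G$ is the limit of a monotone sequence of uniformly effective events $G_n$, and $\mathbb P(G)$ can be approximated to any precision, then $G$ is effective.

Indeed, $\mathbb P(G\triangle G_n)=|\mathbb P(G)-\mathbb P(G_n)|$, so a suitable $n$ can be found by search.

Call a relevant anchor $\tau$ *live* if $\sigma_\tau>0$. This is decidable by Section 5. For each live $\tau=(h,q)$ we construct an effective event $G_\tau\subseteq E_\tau$ of positive probability.

*Case $R>1$.* Find a set $V$ as in Lemma 10(a) by search. Let $G_\tau$ be the event that some branch is in $V^\omega$. The present elements of $V^0,V^1,\dots$ form a Galton–Watson process with mean $\mathrm{wt}(V)>1$, and $G_\tau$ is its survival event. So $\mathbb P(G_\tau)>0$. Moreover, $1-\mathbb P(G_\tau)$ is the least nonnegative fixed point of the offspring generating function [15], which is a computable rational polynomial. As $G_\tau$ is a decreasing limit of finitary events, it is effective by ($*$).

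*Case $R=1$.* Let $G_\tau=E_\tau$. Since $\tau$ is live, no two loops fork and $D<\infty$. The state $q$ lies in a $d$-copy, where $\mathcal A$ is deterministic. So $c(u)$ counts the positions of $u$, except the first, with head $h$ and automaton state $q$. Hence $c$ is additive under concatenation, and

$$D=\sum_{k\ge0}2^{-k}(k\kappa+1)=2\kappa+2.$$

By Lemmas 2 and 11 we can therefore approximate $\sigma_\tau=1/\kappa$.

Let $C_j$ be the event that at least $j$ nonempty loops are present. The present loops form a chain, so $\mathbb P(C_j)=\sum_{c(u)=j}\mathrm{wt}(u)$. This is the value of the WPS $\mathcal W$ of Appendix C, extended with a counter up to $j$ in its control state. As $C_j$ is an increasing limit of finitary events, it is effective by ($*$), uniformly in $j$. By Lemma 10(c), $E_\tau$ equals $\bigcap_jC_j$ up to a null set. Applying ($*$) again shows that $E_\tau$ is effective.

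*Part (a).* Let $U$ be the union of the events $u\cdot G_\tau$, where $\tau$ is live and $u$ leads to $\tau$. By enumerating finite subunions we can approximate $\mathbb P(U)$ from below. We have $U\subseteq\mathit{Acc}$, and it remains to show that $\mathit{Acc}\setminus U$ is null.

Let $\mathcal F_n$ be the σ-algebra generated by the rules $\mathit{rule}(u)$ with $|u|<n$. By Lemma 7, almost every tree in $\mathit{Acc}$ is in $u\cdot E_\tau$ for some live $\tau$ and some $u$ leading to $\tau$. In such a tree, for infinitely many $n$, a present path of length $n$ leads to $\tau$. For these $n$ we have

$$\mathbb P(U\mid\mathcal F_n)\ge\mathbb P(G_\tau)>0.$$

By Lévy's zero–one law, $\mathbb P(U\mid\mathcal F_n)$ converges almost surely to the indicator of $U$. So almost every such tree is in $U$.

*Part (b).* The complement of $L$ is closed. By König's lemma, $\mathit{Acc}$ is then the decreasing limit of the finitary events "the trace of some present path of length $n$ is a prefix of a word outside $L$". This gives computable lower bounds that converge to $\mathbb P_{\mathcal B}(L)$. Compute these and the upper bounds from (a) until they differ by at most $\eta$. ∎

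## 8 Conclusions

We have shown that recursion, probability and nondeterminism can be combined without losing decidability of almost-sure LTL model checking, provided that nondeterminism is read as tree branching. Although the satisfaction probabilities are not algebraic in general, comparing them with $1$ needs only algebraic quantities. The same analysis makes the probabilities of ω-regular co-safety properties computable.

Several questions remain open. The exact complexity of $\mathbb P(\mathrm{LTL})=1$ lies between EXPTIME and EXPSPACE. We do not know whether the problem $\mathbb P(\mathrm{LTL})=0$ is decidable for PBPs, or whether Theorem 14(b) extends to safety properties. Finally, Proposition 4 shows that our approximation algorithm, which unfolds the tree, has no primitive recursive time bound. It does not exclude a faster algorithm.

## A Proofs of Section 3

We use two facts about Galton–Watson processes [15]. A process with mean greater than $1$ survives with positive probability. A process with mean at most $1$ and a positive probability of no offspring dies out almost surely.

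### A.1 Proof of Proposition 3

We adapt [17, Example 2.2]. Start in $a\bot$ and use the following rules, where $X\in\{Y,\bot\}$:

$$aX\overset{1/2}{\hookrightarrow}[aYX],\qquad aX\overset{1/2}{\hookrightarrow}[bX],\qquad bY\overset{1}{\hookrightarrow}[b\varepsilon,b\varepsilon],$$

$$b\bot\overset{1/2}{\hookrightarrow}[\,],\qquad b\bot\overset{1/2}{\hookrightarrow}[d\bot],\qquad d\bot\overset{1}{\hookrightarrow}[d\bot].$$

With probability $2^{-n-1}$ the process pushes exactly $n$ symbols, and it then creates $2^n$ nodes $b\bot$. So the tree is finite with probability

$$\xi=\sum_{n\ge0}2^{-(2^n+n+1)}.$$

The binary expansion of $\xi$ is not eventually periodic, so $\xi$ is irrational. The partial sums give infinitely many integer solutions $(m,k)$, with $k\ge1$, of $|\xi-m/2^k|<2^{-3k/2}$. By Ridout's theorem [23], an algebraic irrational admits only finitely many. ∎

### A.2 Proof of Proposition 4

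Use the following rules, for $0\le j<k$:

$$eY_0\overset{1}{\hookrightarrow}[e\varepsilon,e\varepsilon],\qquad eY_{j+1}\overset{1}{\hookrightarrow}[wY_jZ],\qquad eZ\overset{1}{\hookrightarrow}[e\varepsilon],\qquad wZ\overset{1}{\hookrightarrow}[\,],$$

$$wY_j\overset{1/2}{\hookrightarrow}[wY_jY_j,\ eY_j],\qquad wY_j\overset{1/2}{\hookrightarrow}[w\varepsilon,\ eY_j].$$

Call the leaves $e\varepsilon$ of an $eY_j$-tree its *returns*. No other configuration with empty stack occurs in such a tree. We prove two claims by induction on $j$.

1. An $eY_j$-tree is almost surely finite and has at least two returns.
2. For integers $x\ge7$, with probability at least $1-2^{-x}$, a family of $2^x$ independent $eY_j$-trees has at least $2^{A_j(x)}$ returns in total.

Both are clear for $j=0$. In an $eY_{j+1}$-tree there is a line of nodes $wY_j^iZ$ along which $i$ performs a symmetric random walk, started at $1$ and stopped at $0$. Each of these nodes with $i\ge1$ has a child $eY_j^iZ$. Below this child there are $i$ successive rounds of $eY_j$-trees: each return of one round is a root in the next. The walk stops almost surely, so claim 1 follows.

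For claim 2, each walk reaches $2x+2$ with probability $1/(2x+2)$. So the probability that none of the $2^x$ walks does is at most

$$\exp\!\big(-2^x/(2x+2)\big)\le2^{-x-1}.$$

Otherwise choose, depending only on the walks, one child $eY_j^{2x+2}Z$. Its first $x+2$ rounds produce at least $2^{x+2}$ nodes.

Let $x_i=A_j^{(i)}(x+2)$, and note that $x_i\ge x+2+i$. Number the remaining rounds by $i=0,\dots,x-1$. By induction, round $i$ turns $2^{x_i}$ nodes into at least $2^{x_{i+1}}$ nodes, except with probability $2^{-x_i}$. These error probabilities sum to at most $2^{-x-1}$. Since $A_j^{(x)}(x+2)\ge A_{j+1}(x)$, claim 2 follows.

Finally, add seven doubling rules that create $2^7$ nodes $eY_k$ at the start. With probability at least $1-2^{-7}$, the tree has at least $2^{A_k(7)}$ leaves. Since every node has at most two children, its height is then at least $A_k(7)$. ∎

### A.3 Proof of Proposition 5

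Let the automaton start in $s_0X_0$ and empty its stack with probability $x$. Choose the least $n$ with $2^n\theta\ge2$, and put $p=1/(2^n\theta)$. Add new states $z,d_0,\dots,d_n$, a new symbol $Z$, and the rules

$$zZ\overset{p}{\hookrightarrow}[d_nZ],\qquad zZ\overset{1-p}{\hookrightarrow}[\,],\qquad d_iZ\overset{1}{\hookrightarrow}[d_{i-1}Z,d_{i-1}Z]\quad(1\le i\le n),$$

$$d_0Z\overset{1}{\hookrightarrow}[s_0X_0Z],\qquad sZ\overset{1}{\hookrightarrow}[zZ]\quad\text{for all old states } s.$$

Start in $zZ$. The nodes in state $z$ form a Galton–Watson process with bounded offspring, mean $x/\theta$, and a positive probability of no offspring. By König's lemma, all branches satisfy $\mathsf{FG}\neg z$ exactly when this process dies out. That happens almost surely if and only if $x\le\theta$. ∎

### A.4 Proof of Proposition 6

Take a probabilistic finite automaton with alphabet $\Sigma$, initial state $t_0$ and rational transition probabilities $P(t,a,t')$. It is undecidable whether some word $w$ has acceptance probability $P(w)>1/2$ [21].

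Let $\Gamma=\Sigma\cup\{\bot\}$, add states $s$ and $g$, and start in $s\bot$. A head $sX$ chooses uniformly among $[gX]$ and the right-hand sides $[saX]$ with $a\in\Sigma$. For all $X\in\Gamma$, $a\in\Sigma$ and automaton states $t,t'$, add the rules

$$gX\overset{1}{\hookrightarrow}[gX,gX,t_0X],\qquad ta\overset{P(t,a,t')}{\hookrightarrow}[t'\varepsilon],\qquad t\bot\overset{1}{\hookrightarrow}[t\bot],$$

omitting those of probability $0$. Let $\mathit{test}$ hold in the states of the automaton, and let $\mathit{acc}$ hold in the heads $t\bot$ with $t$ final.

Almost surely the process reaches $gw\bot$ for some $w$, and every $w$ has positive probability. The $g$-nodes then form a full binary tree. They satisfy

$$\psi=g\wedge\mathsf{EX}(\mathit{test}\wedge\mathsf{EF}\,\mathit{acc})$$

independently, each with probability $P(w)$. So an infinite path of $\psi$-nodes exists with positive probability if and only if $2P(w)>1$. Thus $\neg\mathsf{EF}\,\mathsf{EG}\,\psi$ holds almost surely if and only if no word has $P(w)>1/2$. Pushing the negation inwards gives a universal formula. ∎

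## B Proof of Lemma 10

All trees in this section are $\mathcal B[h]$-trees. Write $E=E_\tau$ and $\sigma=\sigma_\tau$. By Lemma 8, the loops $u$ with $\|u\|=k$ have total weight $R^k$.

### B.1 Part (a)

Choose a finite set of primes of total weight $R_0>1$, and let $b$ bound their lengths. The products of $k$ of these primes have total weight $R_0^k$, and they have at most $kb$ different lengths. So those of some one length form a set $W$ with $\mathrm{wt}(W)\ge R_0^k/(kb)$.

Fix an accepting loop $a$. For large $k$, the set $V=aW$ has weight greater than $1$. It consists of accepting loops of equal length.

For each $j$, the elements of $V^j$ are pairwise incomparable and end in head $h$. Hence the present elements of $V^0,V^1,\dots$ form a Galton–Watson process with mean $\mathrm{wt}(V)>1$. It survives with positive probability. In that case König's lemma gives a branch in $V^\omega$, which is good.

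### B.2 Part (b)

Let $N_k$ be the number of loops $u$ with $\|u\|=k$ for which $u\cdot E$ occurs. Then

$$\mathbb E N_k=R^k\sigma.$$

Write a good branch as a product $\ell_1\ell_2\cdots$ of primes, by factorizing its accepting loops. Every tail $\ell_{k+1}\ell_{k+2}\cdots$ is good, so the prefix $\ell_1\cdots\ell_k$ is counted by $N_k$. Thus $N_k\ge\mathbf 1_E$, and $\sigma\le R^k\sigma$. If $R<1$, this gives $\sigma=0$.

If $R=1$, then $\mathbb EN_k=\mathbb E\mathbf 1_E$. So almost surely $N_k=\mathbf 1_E$ for all $k$. Two distinct good branches would give $N_k\ge2$ for large $k$, because a product of $k$ primes has length at least $k$. Hence almost surely there is at most one good branch.

Suppose that two loops $u$ and $u'$ fork. Then

$$\mathbb P(u\cdot E\ \cap\ u'\cdot E)=\mathbb P(u\text{ and }u'\text{ are present})\cdot\sigma^2,$$

and the first factor on the right is positive. On this event there are two distinct good branches. So $\sigma=0$.

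### B.3 Part (c)

**A random sequence of primes.** As $R=1$, the weights form a probability distribution on the primes. On a separate probability space, with measure $\nu$, let $\ell_1,\ell_2,\dots$ be independent primes with this distribution. Put $L_k=\ell_1\cdots\ell_k$ and $L_\infty=\ell_1\ell_2\cdots$. By Lemma 8,

$$\nu(L_k=u)=\mathrm{wt}(u)\qquad\text{for every loop } u \text{ with } \|u\|=k. \tag{2}$$

All loops $u,v$ satisfy $c(uv)\ge c(u)+c(v)$. We apply Kingman's theorem [25, Theorem 10.1] in the following form: a nonnegative superadditive process $(X_k)$ over an ergodic shift satisfies $X_k/k\to\sup_k\mathbb EX_k/k$ almost surely, where the limit may be infinite. It gives

$$c(L_k)/k\ \longrightarrow\ \kappa\in[1,\infty]\qquad\nu\text{-almost surely.} \tag{3}$$

**Counting loops in two ways.** For a finite path $v$ from $h$ and an integer $J\ge1$, let

$$T_J(v)=\big|\{k\ge1 : v\preceq L_k\text{ and }c(L_k)\le J\}\big|.$$

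Since $c(L_k)\ge k$, we have $T_J(v)\le J$. By (3), $T_J(v)/J$ converges almost surely to $\mathbf 1[v\preceq L_\infty]/\kappa$. By dominated convergence,

$$\mathbb E_\nu T_J(v)/J\ \longrightarrow\ \nu(v\preceq L_\infty)/\kappa. \tag{4}$$

By (2), $\mathbb E_\nu T_J(v)$ is the total weight of the loops $u\succeq v$ with $1\le c(u)\le J$. So it is the expected number of such loops that are present in the tree.

Since no two loops fork, the present loops form a chain. Prefixes of present paths are present, so the $j$th nonempty loop $u$ in this chain has $c(u)=j$. We draw two conclusions.

First, let $p_j$ be the probability that at least $j$ nonempty loops are present. Then $\mathbb E_\nu T_J(\varepsilon)=p_1+\dots+p_J$. The sequence $(p_j)$ is nonincreasing, so by (4) its limit is $1/\kappa$. Therefore

$$\sigma\ \le\ \mathbb P(\text{infinitely many loops are present})\ =\ 1/\kappa. \tag{5}$$

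Second, at most $J$ of the counted loops are present, and none is present unless $v$ is. So $\mathbb E_\nu T_J(v)\le J\,\mathrm{wt}(v)$, and (4) yields

$$\mathrm{wt}(v)\ \ge\ \nu(v\preceq L_\infty)/\kappa. \tag{6}$$

**The lower bound on $\sigma$.** The run of some prime visits $F$, because there is an accepting loop. This prime occurs $\nu$-almost surely infinitely often among $\ell_1,\ell_2,\dots$, and then $L_\infty$ is good.

Let $\eta>0$. The sequences of primes form a Polish space, so $\nu$ is inner regular. Choose a compact set, of measure at least $1-\eta$, of sequences in which this prime occurs infinitely often. Concatenation is continuous. So the image of this set is a compact set $K$ of good paths with $\nu(L_\infty\in K)\ge1-\eta$.

Let $K_n$ be the set of prefixes of length $n$ of the paths in $K$. These are prefixes of loops, so no two of them fork. Hence at most one of them is present. By (6),

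$$\mathbb P(\text{some path in }K_n\text{ is present})=\sum_{v\in K_n}\mathrm{wt}(v)\ \ge\ (1-\eta)/\kappa.$$

These events decrease with $n$. On their intersection, the present elements of $K_1,K_2,\dots$ extend each other. Their limit is a branch, and it lies in $K$ because $K$ is closed. So $\sigma\ge(1-\eta)/\kappa$. Letting $\eta\to0$ and using (5), we obtain $\sigma=1/\kappa$.

**Finiteness of $\kappa$.** By (2),

$$D=\sum_{k\ge0}2^{-k}\big(\mathbb E_\nu c(L_k)+1\big).$$

If $\kappa<\infty$, then $\mathbb E_\nu c(L_k)\le k\kappa$, and so $D<\infty$.

Conversely, suppose that $D<\infty$. Then $\mathbb E_\nu c(L_k)<\infty$ for all $k$. Let $Q'$ be the set of states $q'$ such that $q\xrightarrow{u}q'$ for some loop $u$. For $q'\in Q'$ and a prime $\ell$, let $c_{q'}(\ell)$ be the number of nonempty prefixes $v$ of $\ell$ that end in head $h$ and satisfy $q'\xrightarrow{v}q$.

If $u$ is a loop with $q\xrightarrow{u}q'$, then $c(u\ell)\ge c_{q'}(\ell)$. Hence

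$$\mathrm{wt}(u)\cdot\mathbb E_\nu c_{q'}(\ell_1)\ \le\ \mathbb E_\nu c(L_{\|u\|+1})\ <\ \infty.$$

Every nonempty prefix of $L_k$ has the form $L_{i-1}v$, with $1\le i\le k$ and $v$ a nonempty prefix of $\ell_i$. If this prefix is a loop, then its run is in some state of $Q'$ after $L_{i-1}$. Thus

$$c(L_k)\le\sum_{i=1}^k\sum_{q'\in Q'}c_{q'}(\ell_i).$$

Taking expectations gives $\kappa\le\sum_{q'\in Q'}\mathbb E_\nu c_{q'}(\ell_1)<\infty$. ∎

## C Proof of Lemma 11

Let $\tau=(h,q)$ with $h=sX$. View the edges of $\mathcal B$ as the transitions of a pushdown system.

**Relevance.** Whether some path leads to $\tau$ is a reachability question in the product of this system with $\mathcal A$. So is the existence of an accepting loop, after adding a bit that records whether a transition into $F$ has been taken. From now on let $\tau$ be relevant.

**Forks.** Two loops fork if and only if there are a rule $tY\hookrightarrow[s_1\alpha_1,\dots,s_k\alpha_k]$, indices $i\ne j$, transitions $(q_1,tY,q_1')$ and $(q_2,tY,q_2')$ of $\mathcal A$, and a word $\beta\in\Gamma^*$ such that:

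1. some path $u$ from $h$ ends in $tY\beta$ and satisfies $q\xrightarrow{u}q_1$ and $q\xrightarrow{u}q_2$;
2. some path $v$ from $s_i\alpha_i\beta$ ends in head $h$ and satisfies $q_1'\xrightarrow{v}q$;
3. some path $v'$ from $s_j\alpha_j\beta$ ends in head $h$ and satisfies $q_2'\xrightarrow{v'}q$.

Apart from $\beta$, there are polynomially many choices. For each choice, each condition defines a regular set of words $\beta$, with an automaton computable in polynomial time. For condition 1, use forward reachability in the product with two copies of $\mathcal A$. For conditions 2 and 3, use backward reachability in the product with one copy. It remains to test the intersection of three automata for emptiness.

**A WPS for the loops.** We define a WPS $\mathcal W$ that guesses the stairs. Its control states are $S\times Q$. Its stack alphabet consists of $\Gamma$ and a marked copy $\{\hat Y:Y\in\Gamma\}$. Its start head and only final head is $\hat\tau=(s,q)\hat X$.

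Consider an edge of $\mathcal B$ that rewrites $tY$ to $t'\alpha$ and whose rule has probability $p$, and a transition $(q_1,tY,q_2)$ of $\mathcal A$. For each such pair, include the following transitions, all of weight $p$:

- $(t,q_1)Y\to(t',q_2)\alpha$;
- $(t,q_1)\hat Y\to(t',q_2)\hat Z$, if $\alpha=Z$;
- $(t,q_1)\hat Y\to(t',q_2)Z_1\hat Z_2$ and $(t,q_1)\hat Y\to(t',q_2)\hat Z_1$, if $\alpha=Z_1Z_2$.

In the last item, the first transition guesses that the call returns. The second guesses that it does not, and forgets $Z_2$.

A computation from $\hat\tau$ describes a path from $h$, of the same weight, together with a run from $q$. The stack of $\mathcal W$ is always a top segment of the stack of that path, and exactly its lowest symbol is marked. We claim that the computations from $\hat\tau$ to $\hat\tau$ correspond bijectively to the loops, and that they visit $\hat\tau$ exactly at the cuts.

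Consider such a computation. It describes a loop and the run of that loop. A marked symbol is never popped, so every position with a marked top is a stair. If the top is unmarked, then the next position with a marked top has smaller height in the loop, so the position is not a stair. Hence the loop determines all guesses, and $\hat\tau$ occurs exactly at the cuts.

Conversely, take a loop $u$. Suppose it has been simulated up to a stair $i<|u|$, with a marked top. The next edge is not a pop. If $i+1$ is a stair, take the transition that leaves a marked top. Otherwise the edge is a push, and there is a first position $j>i$ with the same height as $i$. Take the transition to $Z_1\hat Z_2$, followed by unmarked transitions up to $j$. Then $j$ is a stair and has a marked top. By induction the simulation ends in $\hat\tau$. This proves the claim.

**The value $R$.** Move the outgoing transitions of $\hat\tau$ to a fresh start head. The computations that end in $\hat\tau$ now correspond to the primes. So the value is $R$.

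**The value $D$.** In $\mathcal W$, halve the weights of the transitions that leave $\hat\tau$. A loop $u$ now has weight $2^{-\|u\|}\mathrm{wt}(u)$.

Add a control component in $Q\cup\{\mathit{off}\}$. It starts in $q$ and follows a second run of $\mathcal A$ on the same trace. Whenever it is in $q$ and the simulated head is $h$, it may change permanently to $\mathit{off}$, by an extra transition of weight $1$. The final head is $\hat\tau$ with this component equal to $\mathit{off}$.

Since runs from $q$ to $q$ are unique, a loop $u$ has exactly one computation for each of its prefixes that is a loop. Including the empty prefix, there are $c(u)+1$ of them. So the value is $D$. ∎
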